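\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\tr}{\operatorname{Tr}}

\begin{document}

\title{A short proof of star selection in networks of reinforcement-learning agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the main result of Kianercy and Galstyan on agents who learn both their actions and their partners: without exploration, the stable equilibria are made of stars, and interacting agents use pure actions. The proof covers any number of agents and every nondegenerate symmetric two-action game. Two trace identities exclude all other equilibria at once, while a star is stable because the whole face of the state space containing it is at rest. No list of configurations or characteristic polynomial is needed. We also prove that the uniform network is unstable when exploration is weak, and globally stable once the exploration rate exceeds five times the largest absolute reward.
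\end{abstract}

\maketitle

\section{Introduction}

In many social and economic systems, individuals decide both how to behave and whom to deal with. Each decision changes the value of the other, so behavior and network structure develop together~\cite{Gross}. Reinforcement learning is one of the simplest mechanisms that can drive both~\cite{Skyrms}.

Kianercy and Galstyan~\cite{KG}, building on work with Allahverdyan~\cite{GKA}, described such learning by coupled replicator equations. Their main finding is that, without exploration, stable equilibria consist of star motifs with pure actions. They enumerate the three-agent equilibria, and examine the Jacobian separately at stars, at mixed equilibria and at the uniform network. For $n$ agents, the absence of other stable networks is inferred from simulations. We know of no later proof for this model. The closest result is that of Kious and Tarr\`es~\cite{KT}, who extend Ref.~\cite{HST} and obtain star-shaped stable configurations for a different reinforcement process, in which there are no actions.

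Here we replace the separate analyses by one argument. Reference~\cite{KG} observes that certain blocks of the Jacobian have zero trace. This alone permits imaginary eigenvalues, but the trace of the {\em square} of each block settles the matter. It is a sum of nonnegative terms, one per edge, and these terms vanish exactly for stars with pure actions. The idea of combining the two traces is due to Kleinberg, Piliouras and Tardos~\cite{KPT}, who used it for congestion games. What we add is the evaluation of the traces for coevolving networks and the determination of their signs. The general principle that only strict equilibria are asymptotically stable~\cite{HS,Flokas} does not suffice here, since stars with several leaves are not asymptotically stable either.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:zero} states and proves the classification, Sec.~\ref{sec:T} treats exploration, and Sec.~\ref{sec:disc} discusses the scope of the results. The appendices contain the linearization and two supplementary proofs.

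\section{Learning Dynamics for Actions and Links}
\label{sec:model}

There are $n\ge3$ agents. Agent $x$ approaches $y\ne x$ with probability $c_{xy}$, where $\sum_y c_{xy}=1$ and $c_{xx}=0$. A game takes place when the choice is mutual, which has probability $w_{xy}=c_{xy}c_{yx}$. We call $x$ and $y$ {\em partners} if $w_{xy}>0$. An agent with no partner is {\em isolated}.

\subsection{Two-action games}

Agent $x$ takes action 1 with probability $p_x$, and action 2 otherwise. The rewards $A=(a_{ij})$ are measured relative to the payoff for not playing. Strategy $p$ then earns
\[
u(p,p')=app'+bp+dp'+a_{22}
\]
against $p'$, where $a=a_{11}-a_{12}-a_{21}+a_{22}$, $b=a_{12}-a_{22}$ and $d=a_{21}-a_{22}$. Put
\begin{gather*}
u_{xy}=u(p_x,p_y),\qquad r_{xy}=c_{yx}u_{xy},\\
R_x=\sum_y c_{xy}r_{xy},\qquad G_x=\sum_y w_{xy}(ap_y+b).
\end{gather*}
Thus $R_x$ is the expected reward of $x$, and $G_x=\partial R_x/\partial p_x$. At exploration rate $T\ge0$, the equations of Ref.~\cite{KG} are
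\begin{align}
\dot p_x&=p_x(1-p_x)\Big[G_x+T\ln\frac{1-p_x}{p_x}\Big],\label{eq:p}\\
\dot c_{xy}&=c_{xy}\Big[r_{xy}-R_x+T\sum_z c_{xz}\ln\frac{c_{xz}}{c_{xy}}\Big].\label{eq:c}
\end{align}

We assume that the two-player game is nondegenerate:\footnote{The classification is false without these conditions. In a prisoner's dilemma with $a_{22}=0$, every network of defectors is a linearly stable equilibrium. If $b=0>a$ and the rewards are positive, so is a division into pairs in which one member mixes and the other takes action 2.}
\begin{itemize}
\item[(G1)] Each pure action has a unique best reply, that is, $b\ne0$ and $a+b\ne0$.
\item[(G2)] The rewards at its pure Nash equilibria are nonzero, that is, different from the isolation payoff.
\end{itemize}
Dominant-action, coordination and anti-coordination games are all allowed, with rewards of either sign.

\section{Learning without Exploration}
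\label{sec:zero}

Let $T=0$. We refer to the links and actions of an agent as its {\em options}. The probability $q$ of an option obeys $\dot q=\gamma_q q$. The {\em growth rate} $\gamma_q$ is the gain from switching entirely to that link or action: $r_{xy}-R_x$ for a link, and $(1-p_x)G_x$ or $-p_xG_x$ for an action. An option is {\em unused} if $q=0$.

Rest points come in continua, so zero eigenvalues must be allowed, as they are in Ref.~\cite{KG}. A rest point is {\em linearly stable} if no eigenvalue of the Jacobian has positive real part. It is a {\em stable outcome} if it is Lyapunov stable and all trajectories starting near it converge, possibly to neighboring rest points.

A {\em star state} is a state in which
\begin{itemize}
\item[(S1)] every agent with a partner plays a pure action;
\item[(S2)] any two partners $x,y$ have $c_{xy}=1$ or $c_{yx}=1$.
\end{itemize}
By (S2), each edge of the graph of partners has an endpoint of degree one. Its components are therefore stars and isolated agents.

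\begin{theorem}\label{thm:main}
Let $T=0$.

(a) A Nash equilibrium is linearly stable if and only if it is a star state.

(b) If a rest point is a star state, its eigenvalues are the growth rates of the unused options, together with zeros. If all these rates are negative, it is a stable outcome.

(c) Every stable outcome, whether a Nash equilibrium or not, is a star state.
\end{theorem}

Parts (a) and (b) contain the main result of Ref.~\cite{KG} and are proved in this section. Part (c) is a supplement, proved in Appendix~\ref{app:outcome}.

\subsection{Nash equilibria}

At a Nash equilibrium (NE), no agent can raise $R_x$ by changing $(p_x,c_x)$. Hence all growth rates are nonpositive, those of used options vanish, and the state is at rest. Moreover, $R_x$ is an average of the rewards $c_{yx}u(s,p_y)$ of the pure choices $(y,s)$, $s\in\{0,1\}$, so each choice made with positive probability is optimal. This gives:
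\begin{itemize}
\item[(N1)] $r_{xy}\le R_x$, with equality if $c_{xy}>0$.
\item[(N2)] Partners play best replies to each other.
\end{itemize}
By (N1), if $R_x<0$ then every other agent links to $x$.

We need one fact about signs. At a NE satisfying (S1),
\begin{equation}
u_{xy}u_{yx}>0\quad\text{if }0<c_{xy},c_{yx}<1.\label{eq:sign}
\end{equation}
Both factors are nonzero by (N2) and (G2). Suppose that $u_{xy}<0<u_{yx}$, so that $R_x<0<R_y$. Agent $y$ also links to some $z\ne x$, who is a partner of $y$ because $r_{yz}=R_y>0$. Best replies are unique, so $p_z=p_x$ and $R_z=c_{yz}u_{xy}<0$. Since $x$ and $z$ both have negative rewards, they are partners. Now $p_y$ and $p_z$ are both best replies to $p_x$, so $p_y=p_z=p_x$. Then $u_{xy}=u_{yx}$, a contradiction.

\subsection{Stable rest points}

Fix a rest point, and let $F$ be the invariant face of the state space on which its unused options remain zero. An unused option has the linearized equation $\dot q=\gamma_q q$, with $\gamma_q$ evaluated at the rest point. The spectrum therefore consists of these rates and the eigenvalues of the Jacobian $J_F$ of the flow on $F$. This splitting is standard~\cite{HS}.

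\subsubsection{Only stars are stable}

A real matrix $M$ with $\tr M=0$ and $\tr M^2>0$ has an eigenvalue with positive real part. Otherwise the real parts would be nonpositive with sum zero, the eigenvalues would be purely imaginary, and $\tr M^2=\sum\lambda^2\le0$.

At a NE, $J_F$ is block triangular, with an action block $P$ and a link block $L$. Differentiating Eqs.~(\ref{eq:p}) and (\ref{eq:c}) gives $\tr P=\tr L=0$ and (Appendix~\ref{app:lin})
\begin{align}
\tr P^2&=a^2\sum_{x\ne y}w_{xy}^2\,p_x(1-p_x)\,p_y(1-p_y),\label{eq:trP}\\
\tr L^2&=\sum_{x\ne y}w_{xy}(1-c_{xy})(1-c_{yx})\,u_{xy}u_{yx}.\label{eq:trL}
\end{align}

Suppose that (S1) fails, so that some $x$ mixes and has a partner $y$. Then $ap_y+b=0$ by (N2). By (G1), $a\ne0$ and $y$ mixes too, so $\tr P^2>0$.

Suppose instead that (S1) holds and (S2) fails. By Eq.~(\ref{eq:sign}), all terms of Eq.~(\ref{eq:trL}) are nonnegative, and a pair violating (S2) contributes a positive one. So $\tr L^2>0$.

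In both cases the NE is linearly unstable. This proves the ``only if'' half of (a).

\subsubsection{Stars are stable}

If the rest point is a star state, then {\em all of $F$ is at rest}. Indeed, agents with partners keep their pure actions on $F$, and isolated agents have $G_x=0$ there. An agent using a single link keeps it. If $x$ uses several links, each leads either to a nonpartner, so that $r_{xy}=0$ on $F$, or to a partner with $c_{yx}=1$, so that $r_{xy}=u_{xy}$ is constant on $F$. These constants agree with one another at the rest point, so $\dot c_{xy}=0$ throughout $F$.

Thus $J_F=0$, which gives the spectrum in (b). Growth rates are nonpositive at a NE, so the proof of (a) is complete.

Now let all unused options have negative rates, and let $\varepsilon$ be the sum of their probabilities. The vector field is smooth and vanishes where $\varepsilon=0$. In a small ball around the rest point we therefore have
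\[
\dot\varepsilon\le-\kappa\varepsilon,\qquad \|(\dot p,\dot c)\|\le K\varepsilon
\]
for some $\kappa,K>0$. While a trajectory stays in the ball, its length is at most $K\varepsilon(0)/\kappa$. If it starts close enough to the center, it never leaves, stays as close as we wish, and converges. This proves (b).

\subsection{Three-player and $n$-player networks}

The configurations studied in Ref.~\cite{KG} can now be read off.

{\bf Star motifs.} Divide the agents into stars with at least one leaf each, using only the links between a center and its leaves. Let each edge carry a pure equilibrium of $A$ with positive rewards. The centers may divide their weight in any positive proportions. This is a rest point, an unused link has rate $-R_x<0$, and an unused action has negative rate by (G1). It is therefore a stable outcome. Examples are stars of defectors in a prisoner's dilemma with $a_{22}>0$, and stars coordinating on an action $i$ with $a_{ii}>0$.

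{\bf Three agents.} A pair with an isolated third agent, a center with two leaves, and an unreciprocated cycle all satisfy (S2). Whenever they are NE, they are linearly stable exactly if the nonisolated agents play pure actions. An equilibrium triangle is always unstable.

{\bf Uniform network.} Consider a rest point with $c_{xy}=1/(n-1)$ and a common strategy $p$. If $p$ is a best reply to itself, this is a NE violating (S2). If not, $p$ is pure and the other action has positive growth rate. Either way the state is unstable.

{\bf Attractive isolation.} Suppose that $2\max a_{ij}<\min a_{ij}$, as happens when the isolation payoff is large. All rewards are then negative. We claim that no linearly stable star state has partners. Such a state satisfies (N1), so if $x,y$ are partners, every third agent $z$ links to both. A link from $x$ or $y$ to $z$ would violate (S2), so $c_{xy}=c_{yx}=1$. We may assume $c_{zx}\le\frac12$. Then $r_{xz}\ge\frac12\min a_{ij}>R_x$, contradicting (N1).

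\section{Learning with Exploration}
\label{sec:T}

For $T>0$ we work in the interior of the state space. The uniform network with a common strategy $p$ is at rest if and only if
\begin{equation}
ap+b=(n-1)\,T\ln\frac{p}{1-p}.\label{eq:sym}
\end{equation}
A solution exists by the intermediate value theorem. We call these rest points {\em symmetric}.

\begin{theorem}\label{thm:T}
Let $m=\max|a_{ij}|$. For $T>5m$, there is a stable symmetric rest point that attracts every interior trajectory exponentially fast. For all sufficiently small $T>0$, every symmetric rest point is linearly unstable.
\end{theorem}

Consequently, the least rate $T_c$ above which the uniform network is always globally stable satisfies $0<T_c\le5m$, for every $n$. Reference~\cite{KG} found this transition for three agents by local analysis and numerics. Convergence under strong exploration is known for $Q$-learning in general games~\cite{Hussain}. Appendix~\ref{app:T} proves it here by a standard contraction estimate, and deduces the instability from Eqs.~(\ref{eq:trP}) and (\ref{eq:trL}).

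\section{Discussion}
\label{sec:disc}

Pure actions and stars have the same cause. When two partners both randomize, over actions or over links, each reacts to a fluctuation of the other, and the feedback is positive. Equations~(\ref{eq:trP}) and (\ref{eq:trL}) add up these feedbacks. The center of a star can randomize over links because its leaves do not.

Two informal statements of Ref.~\cite{KG} need qualification: isolated agents need not play pure actions, and stable rest points need not be NE. Take its coordination game $(a_{11},a_{12},a_{21},a_{22})=(6,0,3,2)$. Let $x$ and $y$ link only to each other and take action 2, and let $p_z=0.9$ and $c_{zx}=c_{zy}=\frac12$. The unused options have rates $-2$ and $-0.55$, so this is a stable outcome. Yet $z$ mixes, and $x$ would earn $2.7$ rather than $2$ by changing link and action together. This is the reason for including Theorem~\ref{thm:main}(c).

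One marginal case lies outside the classification of equilibria. We have not excluded linearly stable rest points, other than star states, that are neither NE nor stable outcomes. They cannot occur in dominant-action games: there linear stability itself implies (N1) and (N2), which are all that the trace argument uses. We also do not determine the exact value of $T_c$.

\appendix

\section{Linearization at a Nash Equilibrium}
\label{app:lin}

Consider a variation $(\delta p,\delta c)$ tangent to $F$. Since $G_x=0$ when $x$ mixes and $\delta p_x=0$ otherwise,
\[
\delta\dot p_x=p_x(1-p_x)\sum_y\big[aw_{xy}\,\delta p_y+(ap_y+b)\,\delta w_{xy}\big].
\]
The second term drops out: $\delta w_{xy}=0$ unless $x,y$ are partners, and for partners (N2) gives $p_x(1-p_x)(ap_y+b)=0$. Hence $J_F$ is block triangular, with action block
\[
P_{xy}=a\,p_x(1-p_x)\,w_{xy}.
\]
Its diagonal is zero, and summing $P_{xy}P_{yx}$ gives Eq.~(\ref{eq:trP}).

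For the link block, set $\delta p=0$. Since $r_{xz}=R_x$ on used links and $\sum_z\delta c_{xz}=0$,
\[
(L\,\delta c)_{xy}=c_{xy}\Big[u_{xy}\,\delta c_{yx}-\sum_z c_{xz}u_{xz}\,\delta c_{zx}\Big].
\]
The row of the link $xy$ involves only links ending at $x$. So the diagonal is zero, and two links occur in each other's rows only if they are $xy$ and $yx$. The entry in row $xy$ and column $yx$ is $c_{xy}(1-c_{xy})u_{xy}$, which gives Eq.~(\ref{eq:trL}).

We have taken the traces over all agents and all links. This is legitimate because the ranges of $P$ and $L$ are tangent to $F$, so the extra coordinates add only zero eigenvalues.

\section{Stable Outcomes Are Star States}
\label{app:outcome}

We use the classical conservation of volume by replicator flows~\cite{EA,HS}. Its combination with recurrence on a face appears in Ref.~\cite{Flokas}; see Ref.~\cite{BS} for related results on sets of rest points.

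Fix a stable outcome. On the relative interior of its face $F$, take as coordinates $\ln[p_x/(1-p_x)]$ for mixing agents, and $\ln(c_{xy}/c_{xz})$ for used links, with one reference link $xz$ per agent. Their velocities are $G_x$ and $r_{xy}-r_{xz}$. No velocity depends on its own coordinate, so the flow preserves volume.

By Lyapunov stability, the forward orbit of a small ball around the rest point is bounded. By the Poincar\'e recurrence theorem, almost every point of the ball returns arbitrarily close to itself at arbitrarily late times. Its trajectory also converges, so the point equals its limit and is at rest. The velocities are polynomials in $(p,c)$, and hence vanish on all of $F$.

Suppose that $x$ mixes and has a partner $y$. At a vertex of $F$ with $c_{xy}=c_{yx}=1$, the velocity $G_x$ equals $b$ or $a+b$, which is nonzero. This contradiction proves (S1).

Suppose that $0<c_{xy},c_{yx}<1$, and let $xz$ be another used link. We have $r_{xy}=r_{xz}$ on $F$, yet $c_{yx}$ can be varied without affecting $r_{xz}$. So $u_{xy}=0$. Then $R_x=0$, and $x$ earns zero against each partner.

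Stability makes the growth rates of unused actions nonpositive. Hence each nonisolated agent plays a best reply to at least one partner; let $x'$ be such a partner of $x$. If there is a dominant action, both play it. If not, the best-reply map permutes the two actions and is its own inverse. In either case $(p_x,p_{x'})$ is a pure equilibrium of $A$ in which $x$ earns zero, contradicting (G2). This proves (S2).

\section{Stability of the Uniform Network}
\label{app:T}

Write $p_x=1/(1+e^{-\theta_x})$ and $c_{xy}=e^{\phi_{xy}}/\sum_{z\ne x} e^{\phi_{xz}}$. Interior solutions of Eqs.~(\ref{eq:p}) and (\ref{eq:c}) are the images of solutions of
\[
\dot Z=\Phi(Z)-TZ,\qquad Z=(\theta,\phi),\quad \Phi=(G,r).
\]
A symmetric rest point lifts to a rest point $Z^*$, with $\phi_{xy}=r_{xy}/T$.

An infinitesimal variation with $\|\delta Z\|_\infty\le1$ has $|\delta p_x|\le\frac14$ and $|\delta c_{xy}|\le2c_{xy}(1-c_{xy})\le\frac12$. Therefore
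\[
|\delta w_{xy}|\le2c_{xy}c_{yx}(2-c_{yx})\le2c_{xy}.
\]
Also $|u|\le m$, both partial derivatives of $u$ are at most $2m$ in absolute value, and $|a|\le4m$. It follows that $|\delta r_{xy}|\le\frac32m$ and $|\delta G_x|\le5m$. Thus $\Phi$ is $5m$-Lipschitz, and Gronwall's inequality applied to $e^{Tt}(Z-Z^*)$ gives
\[
\|Z(t)-Z^*\|_\infty\le e^{-(T-5m)t}\,\|Z(0)-Z^*\|_\infty .
\]
This is the first assertion of Theorem~\ref{thm:T}.

For the second, suppose that there are linearly stable symmetric rest points along a sequence $T\to0$. Pass to a subsequence on which the common strategy tends to a limit $p$. By Eq.~(\ref{eq:sym}), $p=1$ if $ap+b>0$ and $p=0$ if $ap+b<0$. The limiting state is therefore a NE, and it violates (S2).

The Jacobian in the variables $Z$ is $DC-TI$, where $D=\partial(G,r)/\partial(p,c)$ and $C=\partial(p,c)/\partial Z$ are polynomial in $(p,c)$. The matrices $DC$ and $CD$ have the same spectrum. At the limiting NE all pairs are partners, and $CD$ is block triangular with the diagonal blocks $P$ and $L$ of Appendix~\ref{app:lin}. By Sec.~\ref{sec:zero}, it has an eigenvalue with positive real part. By continuity, so does $DC-TI$ far enough along the sequence. The redundant directions, which shift all $\phi_{xy}$ of one agent equally, contribute only the eigenvalue $-T$. The unstable eigenvalue thus belongs to Eqs.~(\ref{eq:p}) and (\ref{eq:c}), a contradiction.

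\end{document}
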